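# The Densest Minimal Clans: Theory and Examples

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A digraph of diameter $p$ is a minimal $p$-Clan if deleting any edge increases its diameter. Safaei and Sergienko assign such digraphs at most $2N$ edges, where $N$ is the order, and treat any surplus in a banking network as room for optimization. We find how large the surplus must be before a single edge is guaranteed to be removable. For every $p\ge 8$ and all large $N$, the largest minimal $p$-Clans have exactly $\lfloor (N-p+4)^2/4\rfloor+p-4$ edges, and we list all of them. The asymptotic value $N^2/4$ also holds for $p=7$. For these diameters, this answers the directed version of the Murty–Simon problem.

## 1. INTRODUCTION

A *minimal $p$-Clan* (M$^p$C) *digraph* has diameter $p$, and its diameter exceeds $p$ after the removal of any edge. It models a payment network in which every relationship is needed to route all payments within $p$ steps. We write $M(N,p)$ for the largest number of edges in an M$^p$C digraph of order $N$.

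### 1.1. The Aspirations of the Work

The definition of M$^p$C digraphs in Safaei and Sergienko (2019) joins two conditions: having the fewest edges, and having no removable edge [1]. Their Theorem 5 gives an edge count $m^*(N,p)\le 2N$, which they compare with real networks to conclude that these can be reduced without affecting the diameter. Whether an edge of a given network can be removed depends on the second condition, which we take as the definition. The relevant threshold is then $M(N,p)$. Every digraph of order $N$ and diameter $p$ with more than $M(N,p)$ edges has a removable edge, and no smaller number has this property.

### 1.2. Literature Review

The undirected problem is classical. Murty and Simon conjectured that a diameter-2-critical graph has at most $\lfloor N^2/4\rfloor$ edges. Füredi (1992) proved this for large $N$ [2], and Das and Fox (2026) presented a proof for all $N$ [3]. For diameter $p\ge3$, Loh and Ma (2016) obtained the bound $3N^2/p$ [4]. Wang, Zhang and Zhu (2024) lowered it to $N^2/(2p)+o(N^2)$ [5].

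For digraphs, a minimal strongly connected digraph has at most $2N-2$ edges (see [6]). Once distances matter, quadratic examples appear. The one-way complete bipartite digraph is the standard obstruction to sparse directed spanners (see [7]). Choudhary and Gold (2018) constructed digraphs of even diameter $p$ that need $\Omega(N^2/p^2)$ edges even to approximate their diameter [8]. We know of no earlier sharp upper bound on $M(N,p)$, exact or asymptotic, for any $p\ge2$.

### 1.3. Contribution

Put
$$B(N,p)=\left\lfloor \frac{(N-p+4)^2}{4}\right\rfloor+p-4 .$$
We prove the following.

- For $p\ge7$, $M(N,p)=(1/4+o(1))N^2$.
- For $p\ge8$ and large $N$, $M(N,p)=B(N,p)$. The extremal digraphs are certain blow-ups of the directed $p$-cycle, possibly with one edge rerouted.

Thus the maximum density does not decay with $p$, unlike in the undirected case. Blow-ups of cycles are a standard construction. The new content is the matching upper bound and the list of extremal digraphs. We do not determine $M(N,p)$ for $2\le p\le6$, although we place $M(N,6)$ asymptotically between $N^2/4$ and $N^2/3$.

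### 1.4. Methodology

We give almost every edge four ordered pairs of vertices, using no pair twice. The first step, Lemma 2(a), is the directed form of an argument of Füredi [2], as extended in [4, 5]. It is not enough for digraphs, where quadratically many edges may be needed only by their own ends. We count these edges by a form of Mantel's argument, and use round-trip distances to keep the two counts apart. The exact value then comes from inspecting the digraph from four random vertices.

### 1.5. Assumptions and Structure of the Paper

Digraphs have no loops or parallel edges, but 2-cycles are allowed. Asymptotic notation refers to fixed $p$ and $N\to\infty$. We use two published results.

1. *Triangle removal* [9]. A graph of order $n$ with $o(n^3)$ triangles can be made triangle-free by deleting $o(n^2)$ edges.
2. *Stability* [10]. A triangle-free graph of order $n$ with $(1/4-o(1))n^2$ edges differs in $o(n^2)$ edges from a complete bipartite graph with parts of size $n/2+o(n)$.

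Section 2 contains the definitions and Section 3 the theorems. Section 4 revisits the figures reported in [1], and Section 5 concludes. Two lemmas are proved in the appendices.

## 2. NETWORK DESIGN AND DEFINITIONS

Let $D(V,E)$ be an M$^p$C digraph of order $N$. We write $d(x,y)$ for the distance from $x$ to $y$, and $\rho(x,y)=d(x,y)+d(y,x)$ for the round-trip distance. Pairs are ordered, and the *reverse* of $\tau=(x,y)$ is $\bar\tau=(y,x)$.

***Control***: An edge *controls* $(x,y)$ if it lies on every shortest $x$–$y$ path. A pair is controlled by at most $p$ edges, no two of which have the same head or the same tail.

***Witness Path***: Each edge $e$ lies on a shortest path whose ends are at distance more than $p$ in $D-e$. Fix such a path $Q(e)$ of least possible length $\ell(e)$. The *gap* of $e$ is $g(e)=p+1-\ell(e)$.

***Pair of an Edge***: A *pair of $e$* consists of the ends $(x,y)$ of a subpath of $Q(e)$ containing $e$. Splicing a walk into $Q(e)$ shows that
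$$\text{every } x\text{–}y \text{ walk avoiding } e \text{ has length at least } d(x,y)+g(e). \tag{1}$$
In particular, $e$ controls its pairs.

***Detour***: A *detour* of $e=uv$ is a $u$–$v$ walk avoiding $e$. By (1), a detour of length $k$ forces $\ell(e)\ge p+2-k$. Also, $\ell(e)=1$ exactly when $e$ has no detour of length at most $p$.

***Rigid Set***: A set $H\subseteq E$ is *$g$-rigid* if, in $D$, none of its edges has a detour of length at most $g$ or lies on a cycle shorter than $g$.

***Close Pair***: A pair $(x,y)$, possibly with $x=y$, is *$H$-close* if $x$ and $y$ are adjacent or have a common neighbor in the underlying undirected graph of $H$. This relation is symmetric.

***Blow-up***: A *blow-up* of the $p$-cycle has nonempty classes $V_0,\dots,V_{p-1}$. Its edges are all those from $V_i$ to $V_{i+1}$, with indices modulo $p$. For $p\ge5$, it is *thin* if $V_4,\dots,V_{p-1}$ are singletons.

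***Rerouting***: If $V_0=\{u,u'\}$ in a thin blow-up, *rerouting at $V_0$* replaces the edge from $V_{p-1}$ to $u'$ by $uu'$. If $V_3=\{v,v'\}$, *rerouting at $V_3$* replaces the edge from $v'$ to $V_4$ by $v'v$.

## 3. NETWORK ANALYTICS

The first theorem supplies the examples. The second bounds all M$^p$C digraphs asymptotically, and the third makes the bound exact.

### 3.1. Inferences on Blow-ups

**Theorem 1:** Let $N>p\ge5$.

(a) Every blow-up of the $p$-cycle of order $N$ is an M$^p$C digraph, and $M(N,p)\ge B(N,p)$.

(b) A thin blow-up still has diameter at most $p$ after rerouting at $V_0$, at $V_3$, or at both. If only one class is rerouted and $|V_1|,|V_2|\ge2$, the result is an M$^p$C digraph.

**Proof:** (a) Two vertices of one class are at distance $p$, and all other distances are smaller. A detour has length $1$ modulo $p$, hence at least $p+1$. A thin blow-up has
$$(|V_0|+|V_2|)(|V_1|+|V_3|)-(|V_0|-1)(|V_3|-1)+p-4 \tag{2}$$
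edges. These four classes contain $N-p+4$ vertices in total, so the maximum of (2) is $B(N,p)$.

(b) Shortest paths of the blow-up can be chosen with neither $u'$ nor $v'$ in their interior. So only pairs ending at $u'$ or starting at $v'$ need checking. Going through $u$, respectively $v$, gives length at most $p$. After both reroutings, $d(v',u')\le p-1$.

Now reroute only at $V_0$; the other case is symmetric. The edge $uu'$ is the only edge entering $u'$, so it cannot be removed. A shortest detour of any other edge has length $1$ modulo $p$ if it avoids $uu'$, and $2$ modulo $p$ otherwise. Hence only the edges $ux$ with $x\in V_1$ have detours of length at most $p$. Deleting $ux$ puts $x$ at distance $p+1$ from the other vertices of $V_1$. □

### 3.2. Inferences on M$^p$C Digraphs

**Theorem 2:** For every $p\ge7$, $M(N,p)=(1/4+o(1))N^2$.

**Proof:** Theorem 1 gives the lower bound. The upper bound needs three lemmas.

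**Lemma 1:** Let $H$ be $g$-rigid, where $g\ge5$.

(a) The underlying graph of $H$ is simple and triangle-free.

(b) If $x\ne y$ have a common out-neighbor or a common in-neighbor in $H$, then $d(x,y)\ge g$.

(c) At least $4|H|$ pairs are $H$-close.

**Proof:** Part (a) holds because $H$ has no 2-cycle, no 3-cycle and no edge with a detour of length 2.

For (b), let $xw,yw\in H$, and suppose that some $x$–$y$ path is shorter than $g$. If it avoids $xw$, appending $yw$ gives a detour of $xw$ of length at most $g$. Otherwise $yw$ lies on a cycle shorter than $g$. In-neighbors are treated symmetrically.

For (c), adjacent vertices have disjoint neighborhoods. So a non-isolated vertex $x$ is close to at least $\deg x+\deg y$ vertices, for each neighbor $y$. Averaging over $y$ and summing over $x$ gives at least
$$2|H|+\sum_{xy\in H}\left(\frac{\deg x}{\deg y}+\frac{\deg y}{\deg x}\right)\ge4|H|$$
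close pairs. □

**Lemma 2:** There is a set $E^*\subseteq E$ with $|E\setminus E^*|=o(N^2)$ such that:

(a) no pair is controlled by two edges of $E^*$;

(b) if $e,f\in E^*$, if $(x,y)$ is a pair of $f$, and if $Q(e)$ contains $x$ or $y$, then $\rho(x,y)\ge g(e)$.

The proof is in Appendix A. Put $H_g=\{e\in E^*:g(e)\ge g\}$. This set is $g$-rigid, by (1) and by Lemma 2(b) with $e=f$.

**Lemma 3:** Let $g\ge5$, and let $(x,y)$ be an $H_g$-close pair of an edge $f\in E^*$, with $d(x,y)<g-2$. Then $f=xy$, and either $f\in H_g$ or $\ell(f)=p$.

**Proof:** By rigidity, $H_g$ has no path of length 1 or 2 from $y$ to $x$. Lemma 1(b) excludes a common out-neighbor or in-neighbor. If $xy\in H_g$, we are done. Otherwise $H_g$ contains a path $xwy$. If $d(x,y)=2$, then $f$ controls the pair, so this path is the only shortest one. Both of its edges then control $(x,y)$, contrary to Lemma 2(a). So $f=xy$, and $f$ has a detour of length 2. □

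We return to Theorem 2. Let $H=H_p$, and let "close" mean $H$-close. We assign four pairs to each $e\in E^*\setminus H$. Note that $\ell(e)\ge2$.

If $e$ is the last edge of $Q(e)$, its *anchor* is its head. If it is the first edge, its anchor is its tail. In these two cases $e$ has exactly one pair $\tau_r$ at each distance $r=1,\dots,\ell(e)$, and each $\tau_r$ contains the anchor. Apply the first rule that fits.

1. If $e$ is an interior edge of $Q(e)$ and $\ell(e)=3$, assign its four pairs. If it is interior and $\ell(e)\ge4$, assign four of its pairs at distance 2 or 3.
2. If $\ell(e)=2$, assign $\tau_1,\tau_2,\bar\tau_1,\bar\tau_2$.
3. If $\ell(e)=3$, assign $\tau_1,\tau_2,\tau_3,\bar\tau_1$.
4. If $\tau_1$ is close, assign $\tau_2,\tau_3,\tau_4,\bar\tau_2$.
5. Otherwise assign $\tau_1,\tau_2,\tau_3,\tau_4$, with one exception: if $\tau_4$ was assigned under Rule 2 or 3, use $\bar\tau_1$ in its place.

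By Lemma 3 and symmetry, no assigned pair is close. Call the barred pairs *reversed* and the others *direct*. By Lemma 2(a), the direct pairs are distinct, and so are the reversed pairs. We show that no pair is of both kinds.

First we bound the distances of reversed pairs by Lemma 2(b). Under Rules 2 and 3 they are at least $p-3$. Under Rule 4 the anchor is an end of an edge of $H$, so
$$\rho(\tau_r)\ge p\quad\text{for all } r, \tag{3}$$
and $\bar\tau_2$ has distance at least $p-2$. In the exception to Rule 5, the anchor lies on $Q(f)$ for the edge $f$ that received $\tau_4$. So $\bar\tau_1$ has distance at least $p-\ell(f)\ge p-3$.

Direct pairs have distance at most 4. A conflict therefore requires $p=7$ and a direct pair $\tau_4(e')$ from Rule 4 or 5. The reverse of this pair has distance at most 2, so (3) excludes Rule 4 for $e'$. By its definition, Rule 5 does not conflict with Rules 2 and 3. The only remaining possibility is $\tau_4(e')=\bar\tau_1(e)$, where $e$ falls under the exception because of an edge $f$ with $\ell(f)=3$.

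By symmetry, let $Q(e)$ end with $x_3x_2x_1uz$, where $e=uz$. Then $f=zx_3$, and $zx_3x_2x_1u$ is a shortest path for the pair $(z,u)=\tau_4(e')$. So $e'$ is the first or last edge of this path. It is not $f$, since $\ell(f)=3$. It is not $x_1u$, since that edge and $e$ both control $(x_1,z)$. Hence there is no conflict.

Together with Lemma 1(c), this gives $4|H|+4|E^*\setminus H|\le N^2$. □

**Corollary 1:** If $p\ge8$ and $|E|\ge(1/4-o(1))N^2$, then $|E\setminus H_p|=o(N^2)$.

**Proof:** Now every reversed pair has distance at least 5, so the exception to Rule 5 never occurs. For each $e\in E^*$ with $\ell(e)\ge5$, we find a *spare* pair that is neither assigned nor close. The pairs chosen below are not close, by Lemma 3 and the condition of Rule 5.

- Under Rule 1, take a pair of $e$ at distance 4.
- Under Rule 4, take $\tau_5$. It is not a reversed pair, by (3).
- Under Rule 5, take $\tau_5$ if it is unassigned. Otherwise it was assigned under Rule 2 or 3, and Lemma 2(b) gives $\rho(\tau_1)\ge6$. Then $\bar\tau_1$ has distance at least 5 and is unassigned, so we take it.

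A pair is spare for at most two edges. Only $o(N^2)$ pairs are neither assigned nor close, so only $o(N^2)$ edges have $\ell(e)\ge5$. Thus $|H_{p-3}|\ge(1/4-o(1))N^2$.

Each edge of $E^*\setminus H_p$ has its own pair at distance 2, which is not $H_{p-3}$-close by Lemma 3. Hence $4|H_{p-3}|+|E^*\setminus H_p|\le N^2$. □

**Corollary 2:** $B(N,6)\le M(N,6)\le(1/3+o(1))N^2$.

**Proof:** Keep Rule 1. Assign $\tau_1,\tau_2,\bar\tau_1$ under Rule 2, and $\tau_2,\tau_3,\bar\tau_2$ under Rule 4. Under Rules 3 and 5, assign $\tau_1,\tau_2,\tau_3$. None of these pairs is close. Direct pairs have distance at most 3, and reversed pairs have distance at least 4. So $3|E^*|\le N^2$. □

### 3.3. Inferences on Extremal M$^p$C Digraphs

**Theorem 3:** For every $p\ge8$ and all sufficiently large $N$, $M(N,p)=B(N,p)$. The extremal digraphs are exactly:

- the thin blow-ups in which $\min(|V_0|,|V_3|)=1$, and $|V_0|+|V_2|$ differs from $|V_1|+|V_3|$ by at most 1;
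- the digraphs obtained from these by one rerouting, when $|V_0|=2$ or $|V_3|=2$.

**Proof:** The listed digraphs are M$^p$C digraphs with $B(N,p)$ edges, by Theorem 1. For the converse we use the next lemma, proved in Appendix B.

**Lemma 4:** Let $p\ge8$, and let $V$ be partitioned into $V_0,V_1,V_2,V_3,W$ with $|W|=p-4$. Suppose that:

- two vertices $a,a'\in V_1$ both have in-neighborhood $V_0$ and out-neighborhood $V_2$;
- two vertices $b,b'\in V_2$ both have in-neighborhood $V_1$ and out-neighborhood $V_3$;
- $d(a,x)+d(x,b)\ge p+1$ for all $x\notin\{a,b\}$.

Then $D$ is a thin blow-up, possibly rerouted at $V_0$, at $V_3$, or at both.

Rerouting preserves the edge count (2), and the listed class sizes are exactly those that maximize (2). It therefore suffices to take any sequence of M$^p$C digraphs with $N\to\infty$ and $|E|\ge B(N,p)$, and to verify the hypotheses of Lemma 4 along a subsequence.

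**Step 1: The core and its levels.** Let $S$ be the set of all edges $e$ with $\ell(e)=1$ that lie on no cycle shorter than $p$. It is $p$-rigid and contains $H_p$. By Corollary 1 and stability, its underlying graph differs in $o(N^2)$ edges from a complete bipartite graph with parts $X_0,Y_0$ of size $N/2+o(N)$. Since there are no triangles, every vertex has only $o(N)$ $S$-neighbors in one of the two parts, uniformly over the vertices.

Fix $\delta=1/20$ for now. Let $X$ consist of the vertices that are $S$-adjacent to all but at most $\delta N$ vertices of $Y_0$, and define $Y$ symmetrically. Call $R=X\cup Y$ the *core*, with *sides* $X$ and $Y$, and put $Z=V\setminus R$. The sides are disjoint, contain no edge of $S$, and differ from $X_0,Y_0$ in $o(N)$ vertices. Moreover, $|Z|=o(N)$ and
$$\deg_S x\le(1/2-\delta+o(1))N\quad\text{for all }x\in Z. \tag{4}$$

Any three vertices of one side have a common $S$-neighbor on the other side. Give each closed walk in the underlying graph of $S[R]$ a value: its number of forward edges minus its number of backward edges. Closed walks of length 4 have value 0, since $S$ has no directed 4-cycle and no detour of length 3. In a longer closed walk, a segment $xyx'y'x''$ can thus be replaced by $xy''x''$ without changing the value, where $y''$ is a common neighbor of $x,x',x''$. So every value is 0.

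Hence there is a *level* function $h:R\to\mathbb Z$ that increases by 1 along every edge of $S[R]$. The underlying graph has diameter at most 3, so there are at most four levels. The parity of a level determines its side.

Pass to a subsequence along which the proportion of vertices in each level converges. Call a level *large* if its limit is positive. Decrease $\delta$, if necessary, to a constant below a quarter of every positive limit. This moves $o(N)$ vertices from $R$ to $Z$ and preserves the statements above.

Now each core vertex is $S$-adjacent to at least half of every large level on the other side, so its level differs from that one by exactly 1. Each side contains a large level. Therefore some levels $i,i+1$ are large, and for every such $i$ the core lies in levels $i-1,\dots,i+2$.

We claim that distinct $u,v\in R$ with $h(u)\ge h(v)$ satisfy
$$d(u,v)\ge p-\big(h(u)-h(v)\big). \tag{5}$$
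For equal levels this is Lemma 1(b). Otherwise use induction on $h(u)-h(v)$. If $h(v)\le i$, replace $v$ by an $S$-out-neighbor in $R\setminus\{u\}$. If not, replace $u$ by an $S$-in-neighbor in $R\setminus\{v\}$.

By (5), every edge of $D[R]$ raises the level. So paths in $R$ have at most four vertices, and every cycle meets $Z$. An edge inside one side is called a *shortcut*. It raises the level by 2 and has a detour of length 2, so it has $\ell=p$.

Also by (5), two vertices of one level cannot both lie on cycles shorter than $p$ through the same vertex of $Z$. Hence at most $4|Z|$ core vertices lie on cycles shorter than $p$.

**Step 2: Sampling.** Call an edge $e$ *negligible* if $Q(e)$ meets $Z$ both at or before the tail of $e$ and at or after its head. Such an edge controls a pair in $Z\times Z$. So there are at most $p|Z|^2$ negligible edges, and at most $2|Z|$ of them meet any one vertex of $Z$.

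Let $e$ be a non-negligible edge that is a shortcut or has an end in $Z$. Then $Q(e)$ meets $Z$ on exactly one side of $e$. *Attach* $e$ to its head if this is the tail side, and to its tail otherwise. For $v\in R$, let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ count the entering and leaving edges attached to $v$. Both are at most $|Z|$, since these edges control distinct pairs in $Z\times\{v\}$ and $\{v\}\times Z$, respectively.

Let $\mu$ be the number of pairs in $X\times Y$ joined by no edge of $D$ in either direction. Let $\nu(v)$ be the number of these pairs that contain $v$. Then $\mu=o(N^2)$ and
$$|E|\le\frac{(N-|Z|)^2}{4}-\mu+\sum_{v\in R}\big(\operatorname{in}(v)+\operatorname{out}(v)\big)+p|Z|^2. \tag{6}$$

Choose $x\in X$ and $y\in Y$ uniformly and independently. Then choose $x'$ and $y'$ uniformly and independently from the levels of $x$ and $y$. Rename $(x,x')$ and $(y,y')$ as $(a,a')$ and $(b,b')$, so that $h(a)<h(b)$. Call the sample *good* if:

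- its four vertices are distinct and lie in large levels $i$ and $i+1$;
- $ab,ab',a'b,a'b'\in S$;
- none of its vertices lies on a cycle shorter than $p$.

The sample is good with probability $1-o(1)$. From now on, probabilities and expectations are conditional on this event. Put
$$\Phi=\operatorname{in}(a)+\operatorname{in}(b)+\operatorname{out}(a')+\operatorname{out}(b').$$
Since $\Phi\le4|Z|$ for every sample, the sum in (6) equals $\frac N2\,\mathbb E\Phi+o(N|Z|)$.

**Step 3: Counting from a good sample.** No $a'$–$b$ walk has length between 2 and $p$. Such a walk would be a detour of $a'b$, or would contain a cycle shorter than $p$ through $a'$ or $b$. Hence
$$d(a',x)+d(x,b)\ge p+1\quad\text{for all }x\notin\{a',b\}. \tag{7}$$

Let $I$ be the set of vertices of $Z$ with an edge to $a$ or $b$. Let $O$ be the set of vertices of $Z$ with an edge from $a'$ or $b'$. These sets are disjoint by (7). Put $F=Z\setminus(I\cup O)$ and $\varphi=|F|-(p-4)$.

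Let $s$ count the edges with $\ell=p$ that enter $b$ and are attached to it. Let $s'$ count those with $\ell=p$ that leave $a'$ and are attached to it. No shortcut enters $a$. If a vertex has edges to both $a$ and $b$, then its edge to $b$ has $\ell=p$. So $\operatorname{in}(a)+\operatorname{in}(b)\le|I|+s$. Adding the symmetric bound gives
$$\Phi\le|Z|-(p-4)-\varphi+s+s'. \tag{8}$$

We claim that
$$\varphi\ge3\max(s,s'). \tag{9}$$
By (5) and the diameter condition, there is a shortest path $a'=y_0,y_1,\dots,y_p=a$. Let $3\le t\le p-2$. By (7), $d(y_t,b)=p+1-t$, and some shortest $y_t$–$b$ path ends with $ab$. The vertex $y_t$ is not in the core. Indeed, by (5), level $i-1$ would give $d(a',y_t)\ge p-1$, and any other level would give $d(y_t,a)\ge p-2$. Since $d(a',y_t)\ge3$ and $d(y_t,b)\ge3$, these $p-4$ vertices lie in $F$.

Now let $e$ be an edge counted by $s$. After $b$, the path $Q(e)$ stays in the core, so it has at most one more edge. Thus $Q(e)$ has vertices $x$ before $b$ with $d(x,b)=3,\dots,p-2$. By (7), they satisfy $d(a',x)\ge3$.

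If such an $x$ is in the core, it has level $i$. This is because level $i-1$ gives $d(x,b)\le2$, and levels above $i$ give $d(x,b)\ge p-1$. By (5), at most one of these vertices has level $i$. So at least $p-5\ge3$ of them lie in $F$.

For each of these vertices, $(x,b)$ is controlled by $e\ne ab$. They therefore differ from the $y_t$ and from the vertices found for other edges $e$. This gives $\varphi\ge3s$, and reversing all edges gives $\varphi\ge3s'$. So (9) holds, and in particular $Z\ne\emptyset$.

Combining (6), (8) and (9) with $|E|\ge B(N,p)\ge N^2/4-(p-4)N/2$, we obtain
$$\mu+\frac N6\,\mathbb E\varphi=o(N|Z|). \tag{10}$$

**Step 4: The set $Z$ is bounded.** Call an edge between $x\in Z$ and the core *extended* if $x$ is not an end of its witness path. An edge between $Z$ and the core with a detour of length at most 3 has $\ell\ge p-1$, so it is extended or negligible. Call $x\in Z$ *marked* if it lies in $F$, or has an extended edge to $a$ or $b$, or has one from $a'$ or $b'$.

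We first bound the expected number of marked vertices. For an extended edge $xb$, let $x_1$ precede $x$ on the witness path. Then $x_1xb$ is the only shortest $x_1$–$b$ path. So $x_1$ determines the edge, and $x_1$ has no edge to $a$ or $b$. By (7) and (5), either $x_1\in F$, or $x_1$ is a core vertex of level $i-1$ or $i$. Hence at most $|F|+\nu(a)+\nu(b)$ extended edges enter $b$.

An extended edge $xa$ is likewise determined by the preceding vertex $x_1$. If $x_1$ is in the core, it has level $i-1$ and is counted by $\nu(a)$. If $x_1\in Z\setminus F$, then (7) shows that $x_1b$ is an edge. That edge has the detour $x_1xab$, so it is extended or negligible.

The expected number of negligible edges at the sample is $O(|Z|^2/N)$. By (10), $\mathbb E(\nu(a)+\nu(b))=o(|Z|)$ and $\mathbb E|F|=p-4+o(|Z|)$. Edges leaving $a'$ and $b'$ are treated symmetrically. So the expected number of marked vertices is $O(1)+o(|Z|)$.

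We now show that every $x\in Z$ is marked with probability at least a fixed constant $c>0$.

*Scenario 1: Some levels $j$ and $j+2$ are large, and $x$ has an edge to level $j$ or from level $j+2$.* By symmetry, let $xu$ be an edge with $h(u)=j$. Level $j+1$ is also large. With probability bounded away from zero, $i=j+1$ and $ua\in S$. Then $x\notin O$ by (7), and any edge from $x$ to $a$ or $b$ has a detour of length at most 3. The probability that such an edge is negligible is $o(1)$. Apart from that event, $x$ is marked.

*Scenario 2: Otherwise.* Consider the unextended edges $xv\notin S$ for which $v$ lies in a large level and on no cycle shorter than $p$. Each has $\ell\ge2$, so its witness path begins $xvy$. For two such paths $xvy$ and $x\tilde v\tilde y$, we have $y\ne\tilde y$, and $v\tilde y$ is not an edge.

Only $o(N)$ of the vertices $y$ lie outside the large levels. The others satisfy $h(y)=h(v)+1$, because Scenario 1 does not apply. If $k$ of these share a level, then $k(k-1)\le\mu$, so $k=o(N)$. Thus there are only $o(N)$ such edges, and the same holds for edges entering $x$. Apart from an event of probability $o(1)$, an unmarked $x$ therefore has an edge of $S$ to $a$ or $b$, or from $a'$ or $b'$. By (4), this has probability at most $1-2\delta+o(1)$.

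It follows that $c|Z|\le O(1)+o(|Z|)$, so $|Z|=O(1)$.

**Step 5: Choosing the sample.** Now (10) gives $\mu=o(N)$ and $\mathbb E\varphi=o(1)$. By (9), $\mathbb E(s+s')=o(1)$, so there are $o(N)$ shortcuts. With probability $1-o(1)$, therefore:

- $\varphi=s=s'=0$;
- every sample vertex has $\nu=0$ and meets no shortcut or negligible edge.

A core vertex can be joined to $Z$ in at most $4^{|Z|}$ ways. So with probability at least $16^{-|Z|}-o(1)$, the vertices $a,a'$ are joined to $Z$ in the same way, and so are $b,b'$. Fix a good sample with all these properties.

Then $a,a'$ have the same in-neighborhood $V_0$ and out-neighborhood $V_2$. Likewise, $b,b'$ have the same in-neighborhood $V_1$ and out-neighborhood $V_3$. Within the core, these four sets are the levels $i-1,\dots,i+2$. Within $Z$ they partition $I\cup O$, because $s=s'=0$. Take $W=F$. Since $a$ and $a'$ are interchangeable, (7) gives the last hypothesis of Lemma 4. □

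### 3.4. Summary of Inferences

For a network of large order $N$ and diameter $p\ge8$:

- With more than $B(N,p)$ edges, some relationship can be dropped without increasing the diameter.
- With exactly $B(N,p)$ edges, the same holds unless the network is listed in Theorem 3.
- No guarantee of this kind holds at a threshold of $o(N^2)$ edges, and in particular none holds at $m^*(N,p)$.

## 4. NUMERICAL EXAMPLES

The obstruction already occurs at the sizes reported in [1]. For each of the three strongly connected components studied there, Table 1 gives a blow-up with the same order, number of edges and diameter. Its edge count is the sum of the products of cyclically consecutive class sizes.

Table 1. Minimal Clans with the parameters reported in [1]

| Component | Order | Edges | Diameter | Class sizes |
|---|---|---|---|---|
| Sample 1 | 27 | 64 | 6 | 14, 1, 3, 5, 3, 1 |
| Sample 2 | 31 | 75 | 5 | 18, 1, 4, 7, 1 |
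| Full network | 16406 | 166791 | 6 | 16271, 5, 26, 72, 27, 5 |

By Theorem 1, none of these digraphs has a removable edge. The actual banking networks may well have many, but that cannot be deduced from these three parameters.

## 5. CONCLUSIONS

For $p\ge8$ and large order, we determined the maximum size of a minimal $p$-Clan and all digraphs attaining it. For $p=7$ we determined the maximum asymptotically. Because the proof uses triangle removal and a limiting argument, it gives no practical bound on how large $N$ must be.

We conjecture that, for every $p\ge2$ and large $N$, some blow-up of the $p$-cycle attains $M(N,p)$. This would give $\lfloor N^2/2\rfloor$ for $p=2$, $\lfloor N^2/3\rfloor$ for $p=3$, and $B(N,p)$ for $4\le p\le7$. The case $p=2$ would imply Füredi's bound, by replacing each undirected edge with a 2-cycle.

## Appendix A: Proof of Lemma 2

It suffices, for each fixed integer $t$, to obtain (a) and (b) by discarding at most $pN^2/t+o(N^2)$ edges. Distances and control always refer to $D$. Call an edge *light* if it controls at most $t$ pairs. Discard all other edges; there are at most $pN^2/t$ of them.

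*Part (a).* Suppose that light edges $uv$ and $u'w$ control one pair, and occur in this order on a shortest path. Then both control $(u,w)$. For $2\le r\le p$, let $T_r$ be the set of triples $(u,v,w)$ such that $d(u,w)=r$, and $(u,w)$ is controlled by the light edge $uv$ and by a light edge entering $w$. The latter edge also controls $(v,w)$.

Take three copies of $V$, and insert a triangle across them for each triple of $T_r$. In any triangle $(u,v,w)$ of the resulting graph, $uv\in E$ and $d(v,w)=r-1$. Moreover, all shortest $u$–$w$ paths have length $r$ and share their first edge, which must then be $uv$. So the triangle belongs to $T_r$, and there are at most $N^2$ triangles.

By lightness, every edge of this graph is in at most $t$ triangles. Triangle removal now gives $|T_r|=o(N^2)$. Discard the edge $uv$ of every triple in every $T_r$. This secures (a).

*Part (b).* Fix $g\le p$. We count the triples $(e,z,x)$ in which $e$ is a light edge of gap $g$, $z$ lies on $Q(e)$, and $\rho(z,x)<g$. By symmetry, suppose that $z$ is at or before the tail of $e$. Fix $x$, the head $v$ of $e$, and $r=d(z,v)$. Then $e$ and $z$ determine each other.

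For two choices $(e,z)$ and $(e',z')$, we have $\rho(z,z')<2g$; say $d(z,z')<g$. Follow any shortest $z$–$z'$ path by the part of $Q(e')$ from $z'$ to $v$. This walk is shorter than $r+g$, so it contains $e$ by (1). Its second part enters $v$ only through $e'$, and thus avoids $e$. Hence $e$ controls $(z,z')$.

If there are $k$ choices, lightness gives $\binom k2\le kt$, so $k\le2t+1$. The total number of triples is therefore $O(N^2)$.

Call $z$ *$g$-rich* if it lies on the witness paths of at least $\sqrt N$ light edges of gap $g$. By the count above, only $O(N^{3/2})$ pairs have a $g$-rich end and round-trip distance less than $g$. Discard every edge that controls such a pair. Also discard every light edge of gap $g$ whose witness path contains a vertex that is not $g$-rich; there are at most $N^{3/2}$ of these. Doing this for every $g$ secures (b). □

## Appendix B: Proof of Lemma 4

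The hypotheses are preserved by reversing all edges and exchanging $V_j$ with $V_{3-j}$. We use this symmetry throughout.

The distance from $a$ is 1 on $V_2$ and 2 on $V_3$. It is at least $p-1$ on $V_0$, and at least $p$ on $V_1\setminus\{a\}$. So each of the distances $3,\dots,p-2$ is attained by exactly one vertex of $W$. These vertices form a path of length $p-5$, say from $w$ to $w'$.

The same distances show that every edge leaving $V_2\cup V_3$ goes from $V_3$ to $w$, and every edge entering $V_0\cup V_1$ goes from $w'$ to $V_0$. Thus
$$d(v,u)=d(v,w)+p-5+d(w',u)\quad\text{for }v\in V_2\cup V_3,\ u\in V_0\cup V_1. \tag{11}$$
Each such $v$ reaches a vertex of $\{b,b'\}\setminus\{v\}$, through $V_1$, in at most $p$ steps. So $d(v,w)\le2$. Symmetrically, $d(w',u)\le2$.

Call $u\in V_0$ *early* if $w'u\in E$, and call $v\in V_3$ *early* if $vw\in E$. The other vertices of $V_0\cup V_3$ are *late*. Both classes contain an early vertex. Recall that an edge with $\ell\ge2$ lies on a path of length 2 that is the only shortest path between its ends.

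*Claim 1: Every out-neighbor of a vertex $u\in V_1$ lies in $V_2$ or is a late vertex of $V_3$.*

A path $uby$ has the alternative $ub'y$. A shortest path $xub$ has $x\in V_0$, so both $xab$ and $xa'b$ are shortest paths. Hence $\ell(ub)=1$. An edge from $u$ to $V_1$ would give $ub$ a detour of length 2. An edge from $u$ to $V_0$, to $W$, or to an early vertex of $V_3$ would give it a detour of length at most $p$, ending through a vertex of $\{a,a'\}\setminus\{u\}$. This proves the claim.

*Claim 2: If $u\in V_0$ and some $u_0\in V_0\setminus\{u\}$ is early, then every out-neighbor of $u$ lies in $V_1$.*

A path $uay$ has the alternative $ua'y$. By Claim 1, a shortest path $xua$ has $x=w'$, and then $w'u_0a$ is an alternative. Hence $\ell(ua)=1$. An edge from $u$ to $V_0$ would give $ua$ a detour of length 2. An edge from $u$ to $V_2\cup V_3\cup W$ would give it a detour of length at most $p$, ending with $w'u_0a$. This proves the claim.

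Claim 2 applies to every late vertex of $V_0$. Symmetrically, late vertices of $V_3$ receive edges only from $V_2$. By Claim 1 and its mirror image, all edges with tail in $V_1$ end in $V_2$, and all edges with head in $V_2$ start in $V_1$. So, by (11), the distance from a vertex of $V_1$ to another vertex of $V_1$, or to a late vertex of $V_0$, is at least $p$. Since the diameter is $p$, this has two consequences:

- All edges from $V_1$ to $V_2$ are present.
- If $u$ is as in Claim 2, then $u$ has edges to all of $V_1$, and $V_0\setminus\{u\}$ has no late vertex.

If $V_0$ has at least two early vertices, it follows that all its vertices are early and have edges to all of $V_1$.

Otherwise $V_0$ has exactly one early vertex $u_0$. Every vertex of $V_0\cup V_1$ is within distance 2 from $w'$, so $u_0$ has edges to all of $V_1$ and to every late vertex of $V_0$. By the second consequence, there is at most one late vertex, and it has edges to all of $V_1$.

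The symmetric description holds at $V_3$. Thus $D$ contains a spanning thin blow-up, possibly rerouted at $V_0$, at $V_3$, or at both. This subgraph has diameter at most $p$ by Theorem 1. By minimality, it equals $D$. □
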